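\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Hidden Players in Cooperative Games:\\ Higher-Order Monotonicity and Minimum Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cooperative game is a \emph{cut game} if it is obtained from a $2$-additive supermodular game by maximizing over a finite set of hidden players. Up to sign and a constant, these games are the minimum-cut functions of networks. Billionnet and Minoux showed that all $3$-additive supermodular games are cut games, and \v{Z}ivn\'y, Cohen and Jeavons found a $4$-additive supermodular game that is not. We ask whether monotonicity of higher order restores the reduction to minimum cuts.

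We prove that, for $2\le l\le k$, the $k$-additive $l$-monotone games on arbitrarily many players are all cut games if and only if $l\ge k-1$. The positive direction follows from known decompositions. For the negative direction we construct, for every $l\ge2$, an $(l+2)$-additive $l$-monotone game on $(l-1)^2+3$ players that no network represents, whatever its size. The obstruction is a sharp higher-order form of Ingleton's inequality.

For games whose additivity order is unrestricted we prove two further results. First, for all $k,l\ge 2$, some $l$-monotone game can be obtained with hidden players neither from an $(l+1)$-monotone game nor from a $k$-additive supermodular game. Second, the least order of monotonicity that forces a game on $n$ players to be a cut game is $\Theta(n)$.
\end{abstract}

\section{Introduction}

A supermodular game whose M\"obius coefficients vanish on coalitions of more than two players can be maximized by one minimum-cut computation~\cite{Iva65}. Many games with larger interactions can be handled in the same way after adding \emph{hidden players}, whom each coalition may recruit as it pleases. We call the games obtained in this way \emph{cut games}. Once a network for such a game is known, testing membership in its core is a minimum-cut problem as well.

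Two classical conditions guarantee that a game is a cut game. One is that it is supermodular and $3$-additive~\cite{BM85}. The other is that it is $l$-monotone for every $l$, that is, its M\"obius coefficients are nonnegative on all coalitions of two or more players~\cite{Rhy70}. Supermodularity, which is $2$-monotonicity, is not enough: there is a counterexample on four players~\cite{ZCJ09}.

Between these results lie the cones of $k$-additive $l$-monotone games, recently studied by Grabisch and Tiwary~\cite{GT26}. For fixed $k$, they show that these cones have small extended formulations when $l\ge k-1$ and only exponential ones when $l\le k-2$. This does not tell us which of the games are cut games, since a network may be arbitrarily large and may depend on the game in any way. It is even reasonable to hope that some fixed order of monotonicity suffices for all $k$. The known counterexample is not $3$-monotone, and every $3$-monotone game on four players is a cut game.

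\subsection{Our approach}

We consider two questions.
\begin{enumerate}
\item For which pairs $(k,l)$ is every $k$-additive $l$-monotone game a cut game?
\item If hidden players cannot turn an $l$-monotone game into a network, can they at least raise its order of monotonicity, or bound its order of additivity while keeping supermodularity?
\end{enumerate}

No single inequality can settle the first question. Merging players preserves $l$-monotonicity, and an $l$-monotone game with at most $l$ players is a cut game. Hence a test that inspects only the Boolean combinations of at most $\log_2 l$ coalitions cannot tell an $l$-monotone game from a cut game. We construct two families of obstructions that grow with $l$, one by linear algebra and one by uncrossing. They give the following results.

\begin{enumerate}
\item \textbf{The dichotomy (Theorem~\ref{thm:dichotomy}).}
Let $2\le l\le k$. If $l\ge k-1$, every $k$-additive $l$-monotone game is a cut game. If $l\le k-2$, this fails for every number of players $n\ge(l-1)^2+3$, already for a game with M\"obius coefficients in $\{-1,0,1\}$.

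The counterexamples belong to a family of games indexed by positive integers $n_1\le\dots\le n_{l+1}$. A member of this family is a cut game exactly when $1/n_3+\dots+1/n_{l+1}\ge1$ (Theorem~\ref{thm:exact}).

\item \textbf{A strict hierarchy (Theorem~\ref{thm:hierarchy}).}
For all $k,l\ge2$ we give an $l$-monotone game that cannot be expressed by any $(l+1)$-monotone game, nor by any $k$-additive supermodular game. It has $\binom{kl+1}{k}$ players, and its own additivity order equals that number. Consequently the classes of games expressed by $l$-monotone games decrease strictly with $l$. Their intersection is the class of cut games.

\item \textbf{The order needed for $n$ players (Theorem~\ref{thm:order}).}
Let $\lambda(n)$ be the least $l\ge2$ such that all $l$-monotone games on $n$ players, of any additivity order, are cut games. For all sufficiently large $n$,
\[
n/16<\lambda(n)\le n-\bigl\lfloor\sqrt{n/3}\bigr\rfloor .
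\]
\end{enumerate}

The negative results allow any finite number of hidden players and use no complexity assumption.

\subsection{Related work}

The closest earlier work is that of \v{Z}ivn\'y, Cohen and Jeavons~\cite{ZCJ09}. They characterize the cut games on four players by a multimorphism of arity five. This settles the case $l=2$ of the dichotomy, and for $l=2$ our counterexample is theirs up to sign and affine terms. Our contribution concerns $l\ge3$, where we know of no earlier game that fails to be a cut game. The same paper proves that the \emph{fans} of Promislow and Young~\cite{PY05} are cut games. The positive half of the dichotomy follows at once from this and the extreme rays found in~\cite{GT26}. Network representability is treated in general in~\cite{KZ04,Iwa16}, and hierarchies of expressive power by arity, for other classes of functions, in~\cite{CJZ08}.

The passage from networks to subspaces is a version of the linear representability of transversal matroids and gammoids~\cite{Edm67,Mas72,Lin73}. The smallest case of our rank inequality is a case of Ingleton's inequality~\cite{Ing71}. Other infinite families that extend Ingleton's inequality are due to Kinser~\cite{Kin11} and to Dougherty, Freiling and Zeger~\cite{DFZ09}, and we claim no novelty for our inequality when $l=2$. The second obstruction uses cover-free families and their standard random construction~\cite{KS64,EFF82}. Its inclusion--exclusion step resembles the Mason--Ingleton inequalities for transversal matroids; see~\cite{BKM11}.

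\section{Preliminaries}

\subsection{Cooperative games}

A \emph{game} on a finite set $N$ of players is a function $v\colon2^N\to\R$ with $v(\varnothing)=0$. For nonempty $K\subseteq N$, the \emph{unanimity game} $u_K$ takes the value $1$ on the supersets of $K$ and $0$ elsewhere. Each game has a unique expansion $v=\sum_K m^v(K)u_K$, and the numbers $m^v(K)$ are its \emph{M\"obius coefficients}. The game is \emph{$k$-additive} if $m^v(K)=0$ whenever $|K|>k$, and \emph{additive} if it is $1$-additive. Its \emph{additivity order} is the least such $k$. We write $[r]=\{1,\dots,r\}$.

For $l\ge2$, the game is \emph{$l$-monotone} if all $S_1,\dots,S_l\subseteq N$ satisfy
\begin{equation}\label{eq:ie}
v(S_1\cup\dots\cup S_l)\ge\sum_{\varnothing\ne J\subseteq[l]}(-1)^{|J|+1}\,v\Bigl(\bigcap_{j\in J}S_j\Bigr).
\end{equation}
By a theorem of Chateauneuf and Jaffray~\cite{CJ89}, this is equivalent to
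\begin{equation}\label{eq:mob}
\sum_{A\subseteq K\subseteq B}m^v(K)\ge0\qquad\text{for all }A\subseteq B\subseteq N\text{ with }2\le|A|\le l .
\end{equation}
\emph{Supermodular} means $2$-monotone. An $l$-monotone game is supermodular and has $m^v(K)\ge0$ for $2\le|K|\le l$.

\subsection{Hidden players and cut games}

Let $H$ be a finite set disjoint from $N$. A game $w$ on $N\cup H$ \emph{expresses} the game $v$ on $N$ if
\begin{equation}\label{eq:express}
v(S)=\max_{Y\subseteq H}w(S\cup Y)-\max_{Y\subseteq H}w(Y)\qquad\text{for all }S\subseteq N .
\end{equation}
The members of $H$ are the \emph{hidden players}. A \emph{cut game} is a game expressed by a $2$-additive supermodular game. Equivalently, $-v(S)$ is, up to a constant, the least capacity of a source--sink cut in a fixed network among the cuts whose source side meets $N$ in $S$; see~\cite{ZCJ09,Iwa16}.

Expressing is transitive. Additive games are cut games, and so are restrictions of cut games to subsets of the players. Nonnegative combinations of cut games are cut games, as one sees by using disjoint sets of hidden players.

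Let $p\ge3$ and let $Q_1,\dots,Q_p$ be pairwise disjoint nonempty subsets of $K\subseteq N$. The associated \emph{fan} is the game
\begin{equation}\label{eq:fan}
\sum_{j=1}^p u_{K\setminus Q_j}-(p-2)\,u_K .
\end{equation}

\begin{lemma}[\cite{Rhy70,ZCJ09}]\label{lem:gadgets}
Every game with $m^v(K)\ge0$ for all $|K|\ge2$ is a cut game. Every fan is a cut game.
\end{lemma}
\begin{proof}
With one hidden player $h$, the game $\sum_{i\in K}u_{\{i,h\}}-(|K|-1)u_{\{h\}}$ expresses $u_K$. This gives the first claim.

The fan \eqref{eq:fan} has value $2$ if $K\subseteq S$, value $1$ if $K\setminus S$ is a nonempty subset of some $Q_j$, and value $0$ otherwise. Put $Q_0=K\setminus(Q_1\cup\dots\cup Q_p)$. The fan is expressed by $2u_{Q_0\cup\{h\}}+\sum_{j=1}^pu_{Q_j\cup\{h\}}-p\,u_{\{h\}}$, which is a cut game by the first claim.
\end{proof}

\subsection{Linear games}

Let $E_i$, $i\in N$, be finite-dimensional vector spaces over a common field, and let $D$ be a subspace of $\bigoplus_{i\in N}E_i$. For $S\subseteq N$ put
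\[
D_S=\{x\in D\mid x_i=0\text{ for all }i\notin S\}.
\]
We call $v$ \emph{linear} if there are such a subspace $D$ and a positive integer $q$ with $q\,v(S)=\dim D_S$ for all $S\subseteq N$.

\begin{lemma}\label{lem:linear}
Let $v$ be a rational-valued cut game with $v(\{i\})=0$ for all $i\in N$. Then $v$ is linear.
\end{lemma}
\begin{proof}
Let $w$ be a $2$-additive supermodular game expressing $v$, and fix a maximizer $Y_S$ in \eqref{eq:express} for every $S$. The conditions
\[
m^w(\{i,j\})\ge0,\qquad w(S\cup Y)\le w(S\cup Y_S),\qquad w(S\cup Y_S)-w(Y_\varnothing)=v(S)
\]
form a rational linear system in the coefficients of $w$. We may therefore take $w$ rational. For some positive integer $q$ we can then write $q\,w(U)=e(U)-\beta(U)$. Here $e(U)$ counts the edges with all ends in $U$ in a multigraph on $N\cup H$, loops allowed, and $\beta(U)=\sum_{i\in U}\beta_i$ with nonnegative integers $\beta_i$.

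Form a real matrix with one column for each edge and $\beta_h$ rows for each $h\in H$. The entries in which a row of $h$ meets an edge incident with $h$ are algebraically independent, and all other entries are zero. The rank of a set of columns is the size of a largest matching between these columns and the rows along nonzero entries~\cite{Edm67}. Let $Z_S$ be the space of kernel vectors supported on the edges inside $S\cup H$. The deficiency form of Hall's theorem gives
\[
\dim Z_S=\max_{Y\subseteq H}\bigl(e(S\cup Y)-\beta(Y)\bigr)=q\max_{Y\subseteq H}w(S\cup Y)+\beta(S).
\]
For $i\in N$ let $E_i$ be the space of real vectors indexed by the edges incident with $i$. Restriction to these edge sets defines a linear map $Z_N\to\bigoplus_{i\in N}E_i$. Let $D$ be its image. The kernel is $Z_\varnothing$ and the preimage of $D_S$ is $Z_S$. Hence $\dim D_S=q\,v(S)+\beta(S)$, and in particular $\dim D_{\{i\}}=\beta_i$.

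Finally put $D^0=\bigoplus_iD_{\{i\}}$ and regard $\bar D=D/D^0$ as a subspace of $\bigoplus_iE_i/D_{\{i\}}$. Then $\bar D_S=(D_S+D^0)/D^0$, which has dimension $\dim D_S-\beta(S)=q\,v(S)$.
\end{proof}

\section{Cut games among the $k$-additive $l$-monotone games}

\subsection{The easy cases: $l\ge k-1$, or few players}

\begin{proposition}\label{prop:easy}
If $2\le l\le k\le l+1$, every $k$-additive $l$-monotone game on $n$ players is a cut game. For fixed $k$, it needs only $O(n^k)$ hidden players.
\end{proposition}
\begin{proof}
For $l=k$ apply Lemma~\ref{lem:gadgets}. For $l=k-1$, Grabisch and Tiwary~\cite[Section~3.2]{GT26} show that the game is the sum of an additive game and a nonnegative combination of the games $u_K$ with $2\le|K|\le k$ and the games
\[
g_K=\sum_{i\in K}u_{K\setminus\{i\}}-u_K,\qquad|K|=k .
\]
Here $k\ge3$, and $g_K$ is a fan plus $(k-3)u_K$. There are $O(n^k)$ terms, and Lemma~\ref{lem:gadgets} uses a bounded number of hidden players for each.
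\end{proof}

Fans also suffice for $l\le k-2$ when the number of players is close to $l$.

\begin{proposition}\label{prop:few}
Let $2\le l\le k\le n$ and $3(k-l)(n-l)\le k$. Then every $k$-additive $l$-monotone game $v$ on $n$ players is a cut game.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:easy} we may assume $k-l\ge2$. Put $\theta=(k-l)/k$ and $p=\lfloor1/\theta\rfloor$, so that $p\ge3(n-l)\ge6$. Write $\mu(L)=\max\{m^v(L),0\}$.

Consider a set $K$ with $|K|\ge2$ and $m^v(K)<0$. Then $l<|K|\le k$, so $|K|-l\le\theta|K|$. We can thus choose, uniformly at random, pairwise disjoint sets $B_1,\dots,B_p\subseteq K$ of size $|K|-l$. Inequality \eqref{eq:mob} for the pair $K\setminus B_j\subseteq K$ gives
\[
\sum_{\varnothing\ne Q\subseteq B_j}\mu(K\setminus Q)\ge|m^v(K)| .
\]
Choose a nonempty $Q_j\subseteq B_j$ with probability proportional to $\mu(K\setminus Q_j)$. For every nonempty $Q\subseteq K$ we have $\Pr[Q\subseteq B_j]\le\theta^{|Q|}$, and hence
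\[
\Pr[Q_j=Q]\le\theta^{|Q|}\,\mu(K\setminus Q)/|m^v(K)| .
\]
Let $f_K$ be $|m^v(K)|/(p-2)$ times the expectation of the fan \eqref{eq:fan}. This is a cut game, and its M\"obius coefficient at $K$ is $m^v(K)$. Its other nonzero coefficients lie at sets $L\subsetneq K$ with $|L|\ge l$, and they are positive and at most $\frac32\theta^{|K\setminus L|}\mu(L)$.

For a fixed $L$ with $|L|\ge l$, the sum of these bounds over all $K\supsetneq L$ is at most
\[
\tfrac32\bigl((1+\theta)^{n-l}-1\bigr)\mu(L)\le\tfrac32\bigl(\exp(1/3)-1\bigr)\mu(L)\le\mu(L).
\]
So $v-\sum_Kf_K$ has nonnegative coefficients on all sets of size at least two, and Lemma~\ref{lem:gadgets} applies.
\end{proof}

In particular, for $l\ge10$ every $l$-monotone game on $l+2$ players is a cut game. Unlike for $l=2$, an $(l+2)$-additive counterexample must then have more players than its additivity order.

\subsection{The hard case: $l\le k-2$}

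Fix $l\ge2$ and a partition of $N$ into parts $X_1,\dots,X_{l+1}$ of sizes $1\le n_1\le\dots\le n_{l+1}$. A \emph{transversal} is a coalition with exactly one player in each part. Let $\cT$ be the set of transversals, and put
\[
\cT_j=\{T\setminus X_j\mid T\in\cT\},\qquad
\cT^+=\{T\cup\{i\}\mid T\in\cT,\ i\in N\setminus T\}.
\]

\subsubsection*{The games}

The \emph{transversal game} of the partition is
\begin{equation}\label{eq:game}
\tau=\sum_{j=1}^{l+1}\sum_{A\in\cT_j}u_A-\sum_{T\in\cT}u_T+\sum_{K\in\cT^+}u_K .
\end{equation}
On each transversal $T$ it restricts to the game $g_T$ of Grabisch and Tiwary. However, a term $u_A$ with $A\in\cT_j$ is shared by $n_j$ transversals. The last sum in \eqref{eq:game} makes this sharing compatible with $l$-monotonicity.

\begin{lemma}\label{lem:monotone}
The game $\tau$ is $(l+2)$-additive and $l$-monotone.
\end{lemma}
\begin{proof}
The sets in \eqref{eq:game} have at most $l+2$ players. To check \eqref{eq:mob}, let $A\subseteq B$ with $2\le|A|\le l$, and let $\cF$ be the set of transversals $T$ with $A\subseteq T\subseteq B$. The negative terms in \eqref{eq:mob} add up to $-|\cF|$, so we may assume $\cF\ne\varnothing$.

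The set $A$ avoids some part $X_j$. For any $T\in\cF$, the set $T\setminus X_j$ lies between $A$ and $B$ and contributes $1$.

Join two members of $\cF$ by an edge if they differ in exactly one part. A member of $\cF$ is chosen independently in each part, so this graph is connected and has at least $|\cF|-1$ edges. The union of the ends of an edge belongs to $\cT^+$ and lies between $A$ and $B$. Different edges have different unions, since a member of $\cT^+$ contains exactly two transversals. These sets contribute at least $|\cF|-1$ more.
\end{proof}

\subsubsection*{An inequality for linear games}

In the next two statements, $v$ is a linear game, with $q\,v(S)=\dim D_S$, such that
\begin{equation}\label{eq:zero}
v(S)=0\quad\text{whenever $S$ avoids two of the parts.}
\end{equation}
In other words, a vector of $D$ that vanishes on two of the parts is zero. Put $U_j=\sum_{A\in\cT_j}D_A$.

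\begin{lemma}\label{lem:direct}
Under \eqref{eq:zero}, the sum defining each $U_j$ is direct, and $U_i\cap U_j=\{0\}$ for $i\ne j$.
\end{lemma}
\begin{proof}
The vectors in $U_j$ vanish on $X_j$, which gives the second claim.

For the first, suppose that $\sum_{A\in\cF}x^A=0$ with nonzero vectors $x^A\in D_A$, where $\cF\subseteq\cT_j$ is nonempty and as small as possible. Then $|\cF|\ge2$. Hence some player $a$, say in the part $X_i$ with $i\ne j$, belongs to some but not all members of $\cF$. Consider
\[
y=\sum_{A\in\cF,\ a\in A}x^A=-\sum_{A\in\cF,\ a\notin A}x^A .
\]
The first expression vanishes on $X_i\setminus\{a\}$ and the second vanishes at $a$. So $y$ vanishes on $X_i$ and on $X_j$, and $y=0$. This contradicts the minimality of $\cF$.
\end{proof}

\begin{theorem}\label{thm:ineq}
Every linear game $v$ with property \eqref{eq:zero} satisfies
\begin{equation}\label{eq:ineq}
\sum_{T\in\cT}\Bigl(\sum_{j=1}^{l+1}v(T\setminus X_j)-v(T)\Bigr)\le\sum_{j=3}^{l+1}\sum_{A\in\cT_j}v(A).
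\end{equation}
\end{theorem}
\begin{proof}
We estimate in two ways the dimension of the space of relations
\[
R=\{(y_1,\dots,y_{l+1})\in U_1\times\dots\times U_{l+1}\mid y_1+\dots+y_{l+1}=0\}.
\]
Since $U_1\cap U_2=\{0\}$, an element of $R$ is determined by $y_3,\dots,y_{l+1}$. Hence $\dim R$ is at most $q$ times the right side of \eqref{eq:ineq}.

For $T\in\cT$, let $R_T\subseteq R$ be the kernel of the addition map $\prod_jD_{T\setminus X_j}\to D_T$. Then
\[
\dim R_T\ge q\Bigl(\sum_{j=1}^{l+1}v(T\setminus X_j)-v(T)\Bigr).
\]
It remains to prove that the sum of the subspaces $R_T$ is direct.

Suppose that $\sum_Ty^T=0$, where $y^T=(y^T_1,\dots,y^T_{l+1})\in R_T$. The $j$th component of this equation lies in the direct sum $U_j$, so it splits into the equations
\begin{equation}\label{eq:lines}
\sum_{T\in\cT,\ T\supseteq A}y^T_j=0\qquad(A\in\cT_j).
\end{equation}
Fix a transversal $T_0$ and two distinct indices $i,i'$. Let $\cF$ be the set of transversals that agree with $T_0$ on $X_i$ and on $X_{i'}$. For $j\notin\{i,i'\}$, the set $\cF$ is a disjoint union of sets of the form $\{T\in\cT\mid T\supseteq A\}$ with $A\in\cT_j$. Thus \eqref{eq:lines} gives $\sum_{T\in\cF}y_j^T=0$. Adding the relations $y_1^T+\dots+y^T_{l+1}=0$ over $T\in\cF$, we are left with
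\[
\sum_{T\in\cF}y^T_i=-\sum_{T\in\cF}y^T_{i'}\ \in\ U_i\cap U_{i'}=\{0\}.
\]
The sets $T\setminus X_i$ with $T\in\cF$ are distinct. By Lemma~\ref{lem:direct}, every term of the left sum is therefore zero, and in particular $y_i^{T_0}=0$. As $T_0$ and $i$ were arbitrary, all $y^T$ are zero.
\end{proof}

For the parts $\{a\},\{b\},\{c,d\}$, inequality \eqref{eq:ineq} reads
\[
v(ab)+v(ac)+v(ad)+v(bc)+v(bd)\le v(abc)+v(abd).
\]
This is Ingleton's inequality without the terms $v(a)$, $v(b)$ and $v(cd)$, which vanish by \eqref{eq:zero}.

\subsubsection*{The exact threshold}

\begin{theorem}\label{thm:exact}
For the transversal game $\tau$ with part sizes $n_1\le\dots\le n_{l+1}$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\tau$ is a cut game;
\item[(ii)] $\tau$ is linear;
\item[(iii)] $1/n_3+\dots+1/n_{l+1}\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The game $\tau$ is integer-valued and vanishes on singletons, so (i) implies (ii) by Lemma~\ref{lem:linear}.

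Assume (ii). The game $\tau$ satisfies \eqref{eq:zero}, with $\tau(A)=1$ for $A\in\cT_j$ and $\tau(T)=l$ for $T\in\cT$. So \eqref{eq:ineq} says that $|\cT|\le\sum_{j\ge3}|\cT_j|$. Since $|\cT_j|=|\cT|/n_j$, this is (iii).

Assume (iii). Put $\gamma_p=1/n_p-1/n_{p+1}$ for $3\le p\le l$, and $\gamma_{l+1}=1/n_{l+1}$. The game
\[
f=\sum_{T\in\cT}\sum_{p=3}^{l+1}\gamma_p\Bigl(\sum_{j=1}^pu_{T\setminus X_j}-(p-2)u_T\Bigr)
\]
is a nonnegative combination of fans. Its coefficient at $A\in\cT_j$ is $n_j/n_{\max\{j,3\}}\le1$. Its coefficient at $T\in\cT$ is $-\sum_p(p-2)\gamma_p=-\sum_{j\ge3}1/n_j\le-1$. Hence $\tau-f$ has nonnegative M\"obius coefficients, and (i) follows from Lemma~\ref{lem:gadgets}.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $2\le l\le k$.
\begin{itemize}
\item If $l\ge k-1$, every $k$-additive $l$-monotone game is a cut game.
\item If $l\le k-2$, then for every $n\ge(l-1)^2+3$ there is a $k$-additive $l$-monotone game on $n$ players, with M\"obius coefficients in $\{-1,0,1\}$, that is not a cut game.
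\end{itemize}
\end{theorem}
\begin{proof}
The first claim is Proposition~\ref{prop:easy}. For the second, take two parts of size $1$, then $l-2$ parts of size $l-1$, and one part of size $l$. There are $(l-1)^2+3$ players, and
\[
\frac1{n_3}+\dots+\frac1{n_{l+1}}=\frac{l-2}{l-1}+\frac1l<1 .
\]
By Lemma~\ref{lem:monotone} and Theorem~\ref{thm:exact}, the transversal game has the required properties. For larger $n$, add players that occur in no M\"obius term. The new game restricts to the old one, so it is not a cut game either.
\end{proof}

For example, parts of sizes $1,1,2,3$ give a $5$-additive $3$-monotone game on seven players that is not a cut game.

\section{Games of unrestricted additivity order}

Lemma~\ref{lem:linear} concerns networks only. To exclude more general games with hidden players, we now use an argument that starts from supermodularity alone.

\subsection{Games from cover-free families}

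Let $r>k\ge2$. A family $K_1,\dots,K_r$ of sets with union $N$ is \emph{$k$-cover-free} if none of its members is contained in the union of $k$ others. Throughout this subsection we fix such a family and the game
\begin{equation}\label{eq:cover}
v=u_{K_1}+\dots+u_{K_r}-u_N .
\end{equation}

\begin{lemma}\label{lem:covering}
If every coalition of at most $l$ players lies in some $K_i$, then $v$ is $l$-monotone.
\end{lemma}
\begin{proof}
The only negative coefficient is $m^v(N)=-1$. It occurs in \eqref{eq:mob} only when $B=N$, and then some $K_i\supseteq A$ contributes $1$.
\end{proof}

Call an index set $I\subseteq[r]$ \emph{small} if $1\le|I|\le k$, and write $K_I=\bigcup_{i\in I}K_i$. For small $I$ we have $K_h\subseteq K_I$ exactly when $h\in I$. Hence $K_I\ne N$ and $v(K_I)=|I|$. Moreover, for every nonempty family $\cJ$ of small sets,
\begin{equation}\label{eq:bound}
0\le v(S)\le\Bigl|\bigcap_{I\in\cJ}I\Bigr|\qquad\text{for all }S\subseteq\bigcap_{I\in\cJ}K_I .
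\end{equation}

Suppose that a supermodular game $w$ on $N\cup H$ expresses $v$. Put $\omega(U)=w(U)-\max_{Y\subseteq H}w(Y)$. We call $U\cap N$ the \emph{trace} of $U$. Always $\omega(U)\le v(U\cap N)$, and we call $U$ \emph{tight} if equality holds. The supermodularity of $\omega$ gives the usual \emph{uncrossing rule}: if $U,U'$ are tight and their traces $S,S'$ satisfy
\[
v(S)+v(S')=v(S\cup S')+v(S\cap S'),
\]
then $U\cup U'$ and $U\cap U'$ are tight. The rule applies in particular when $v$ vanishes on all subsets of $S\cup S'$.

For each $i\in[r]$ choose a tight set $P_i$ with trace $K_i$, and write $P_I=\bigcup_{i\in I}P_i$.

\begin{lemma}\label{lem:tight}
For every nonempty family $\cJ$ of small sets, $\omega\bigl(\bigcap_{I\in\cJ}P_I\bigr)=\bigl|\bigcap_{I\in\cJ}I\bigr|$.
\end{lemma}
\begin{proof}
\emph{Step 1: $P_I$ is tight for small $I$, and $P_i\cap P_j$ is tight for $i\ne j$.}
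We use induction on $|I|$. Let $I=I'\cup\{j\}$ be small, with $I'\ne\varnothing$ and $j\notin I'$. By \eqref{eq:bound} we have $v(K_{I'}\cap K_j)=0$. Also $v(K_{I'})+v(K_j)=|I|=v(K_I)$. By uncrossing, $P_I$ and $P_{I'}\cap P_j$ are tight. Since $k\ge2$, this includes all the sets $P_i\cap P_j$.

\emph{Step 2: $P^G:=\bigcap_{i\in G}P_i$ is tight for every $G\subseteq[r]$ with $|G|\ge2$.}
Step 1 covers $|G|=2$. For larger $G$, pick distinct $h,i,j\in G$. By induction, $P^{G\setminus\{i\}}$ and $P^{G\setminus\{j\}}$ are tight. Both traces lie in $K_{\{h\}}\cap K_{\{i,j\}}$, and by \eqref{eq:bound} the game $v$ vanishes on all subsets of this set. By uncrossing, the intersection $P^G$ is tight.

\emph{Step 3: the general case.}
Put $W=\bigcap_{I\in\cJ}P_I$ and $I^*=\bigcap_{I\in\cJ}I$.

Suppose first that $I^*=\varnothing$. By distributivity, $W$ is the union of the sets $P^G$ over all $G\subseteq[r]$ that meet every member of $\cJ$. Each such $G$ has at least two elements, so these sets are tight. By \eqref{eq:bound}, $v$ vanishes on all subsets of the trace of $W$. Repeated uncrossing shows that $W$ is tight, and so $\omega(W)=0$.

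Now let $I^*\ne\varnothing$. If $I^*\in\cJ$, then $W=P_{I^*}$ and Step 1 applies. Otherwise the sets $I\setminus I^*$ with $I\in\cJ$ are small and have empty intersection. We have $W=P_{I^*}\cup W'$, where $W'=\bigcap_{I\in\cJ}P_{I\setminus I^*}$. The previous case gives $\omega(W')=0$, and \eqref{eq:bound} gives $\omega(P_{I^*}\cap W')\le0$. Therefore
\[
\omega(W)\ge\omega(P_{I^*})+\omega(W')-\omega(P_{I^*}\cap W')\ge|I^*| .
\]
The reverse inequality follows from \eqref{eq:bound}.
\end{proof}

\begin{theorem}\label{thm:coverfree}
Let $r>k\ge2$ and let $K_1,\dots,K_r$ be a $k$-cover-free family with union $N$. Then the game \eqref{eq:cover} is expressed by no $\lceil r/k\rceil$-monotone game and by no $k$-additive supermodular game. In particular, it is not a cut game.
\end{theorem}
\begin{proof}
Suppose that $w$ is a game of either kind that expresses $v$. Then $w$ is supermodular, so Lemma~\ref{lem:tight} applies. Let $P=P_1\cup\dots\cup P_r$. Its trace is $N$, so $\omega(P)\le v(N)=r-1$. If $\cA$ is a family of small sets with union $[r]$, then $P=\bigcup_{I\in\cA}P_I$. By Lemma~\ref{lem:tight} and inclusion--exclusion,
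\begin{equation}\label{eq:count}
\sum_{\varnothing\ne\cJ\subseteq\cA}(-1)^{|\cJ|+1}\,\omega\Bigl(\bigcap_{I\in\cJ}P_I\Bigr)=r>\omega(P).
\end{equation}
The signs on the left add up to $1$. Hence the left side still exceeds the right side when $\omega$ is replaced by $w$.

If $w$ is $\lceil r/k\rceil$-monotone, choose $\cA$ with $\lceil r/k\rceil$ members. Then \eqref{eq:count} contradicts \eqref{eq:ie}.

If $w$ is $k$-additive, let $\cA$ consist of all small sets. A nonempty set $L$ with $|L|\le k$ lies in $P$ if and only if it lies in $P_I$ for some $I\in\cA$. Consequently
\[
\sum_{\varnothing\ne\cJ\subseteq\cA}(-1)^{|\cJ|+1}\,u_L\Bigl(\bigcap_{I\in\cJ}P_I\Bigr)=u_L(P).
\]
By linearity the same identity holds for $w$, which again contradicts \eqref{eq:count}.
\end{proof}

\subsection{The monotonicity hierarchy}

\begin{theorem}\label{thm:hierarchy}
For all $k,l\ge2$ there is an $l$-monotone game on $\binom{kl+1}{k}$ players that is expressed by no $(l+1)$-monotone game and by no $k$-additive supermodular game.
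\end{theorem}
\begin{proof}
Put $r=kl+1$. The players are the $k$-element subsets of $[r]$, and $K_i$ consists of the players that do not contain $i$. A coalition of at most $l$ players misses some element of $[r]$, so it lies in some $K_i$. In particular the $K_i$ have union $N$. If $|I|=k$ and $h\notin I$, then the player $I$ belongs to $K_h$ and to no $K_i$ with $i\in I$. So the family is $k$-cover-free. Since $\lceil r/k\rceil=l+1$, Lemma~\ref{lem:covering} and Theorem~\ref{thm:coverfree} finish the proof.
\end{proof}

\begin{corollary}
Let $\cE_l$ be the class of games expressed by $l$-monotone games. Then $\cE_2\supsetneq\cE_3\supsetneq\cE_4\supsetneq\cdots$, and the intersection of these classes is the class of cut games.
\end{corollary}
\begin{proof}
Strictness is Theorem~\ref{thm:hierarchy}. A $2$-additive supermodular game is $l$-monotone for every $l$, so cut games belong to every $\cE_l$.

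Conversely, let a game $v$ on $n$ players be expressed by an $l$-monotone game $w$, where $l=n+2^{2^n}$. Fix a maximizer $Y_S$ in \eqref{eq:express} for each $S$, and merge hidden players that belong to the same sets $Y_S$. The merged game still expresses $v$, still satisfies \eqref{eq:ie}, and has at most $l$ players. Its M\"obius coefficients are thus nonnegative on all sets of size at least two. By Lemma~\ref{lem:gadgets} it is a cut game, and hence so is $v$.
\end{proof}

\subsection{The order that forces a cut game}

Recall that $\lambda(n)$ is the least $l\ge2$ such that every $l$-monotone game on $n$ players is a cut game.

\begin{theorem}\label{thm:order}
For all sufficiently large $n$ we have $n/16<\lambda(n)\le n-\lfloor\sqrt{n/3}\rfloor$.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:few} with $k=n$.

For the lower bound put $l=\lfloor n/16\rfloor$ and $r=n2^l$. Choose $K_1,\dots,K_r\subseteq N$ independently and uniformly at random. The probability that some coalition of $l$ players lies in no $K_i$ is at most
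\[
2^n(1-2^{-l})^r\le2^n\exp(-n).
\]
For distinct $h,i,j$, the event $K_h\subseteq K_i\cup K_j$ has probability $(7/8)^n$. So the probability that one of these events occurs is at most
\[
r^3(7/8)^n\le n^3\bigl(8\cdot(7/8)^{16}\bigr)^{n/16},
\]
where $8\cdot(7/8)^{16}<0.95$. Both bounds tend to zero. For large $n$ there is therefore a $2$-cover-free family that covers all coalitions of at most $l$ players. By Lemma~\ref{lem:covering} and Theorem~\ref{thm:coverfree}, its game is $l$-monotone and is not a cut game. Hence $\lambda(n)\ge l+1>n/16$.
\end{proof}

\section{Discussion and open directions}

The boundary between $l=k-1$ and $l=k-2$, which Grabisch and Tiwary found for the extension complexity of the cones, also decides whether all games in the cones come from networks. We leave three questions open.

\begin{enumerate}
\item \textbf{The hierarchy at additivity order $l+2$.}
For $k=2$, the game in Theorem~\ref{thm:hierarchy} has additivity order $l(2l+1)$. For $l\ge3$, is there an $(l+2)$-additive $l$-monotone game that no $(l+1)$-monotone game expresses? Transversal games with large parts are natural candidates, but Theorem~\ref{thm:ineq} does not settle this.

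\item \textbf{The smallest counterexample.}
By Propositions~\ref{prop:easy} and~\ref{prop:few}, an $(l+2)$-additive $l$-monotone game that is not a cut game has more than $7l/6$ players. Ours has $(l-1)^2+3$. What is the true order of growth?

\item \textbf{The constant in Theorem~\ref{thm:order}.}
We have not optimized the constant $1/16$. Is $\lambda(n)\le cn$ for some $c<1$ and all large $n$?
\end{enumerate}

\end{document}
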